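# Reasoning by Pooling: Which Logical Languages Have Low-Dimensional Epistemic Embeddings?

Claude

*Autonomous unpublished manuscript*

## Abstract

If vectors encode what is known, then pooling them should conjoin that knowledge. Schockaert showed that, for standard pooling operators, this takes one dimension per possible world when every propositional theory has to be representable. We ask how many dimensions are needed when the sources only use a fixed language, such as short Horn rules, and a shallow scoring function has to detect whether the pooled evidence is inconsistent. We answer this question for every finite constraint language over a finite domain. With $m$ variables, max-pooling with linear scoring needs either $\Theta(m^\kappa)$ dimensions, for an explicit integer $\kappa$, or $2^{\Theta(m)}$ dimensions. The same holds for summation followed by a ReLU layer and, up to a polylogarithmic factor, for the Hadamard product with linear scoring. Plain implications already fall in the exponential case. For every $\delta>0$, Horn rules of some fixed length need $2^{(1-\delta)m}$ dimensions, so enumerating the possible worlds is nearly optimal even for a tractable logic. Averaging followed by a ReLU layer has the same polynomial cases, but needs $2^{\Theta(m^k)}$ dimensions for clauses of length $k\geq 3$.

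## 1. Introduction

Many neural architectures embed each piece of evidence separately, pool the embeddings, and pass the result to a simple classifier. Schockaert [1] studied when this can be understood as reasoning. His *epistemic pooling principle* requires a pooled vector to encode the conjunction of what its arguments encode. For averaging, summation, max-pooling and the Hadamard product, he showed that propositional reasoning over $m$ atoms then takes $2^m$ dimensions.

This bound assumes that each of the $2^{2^m}$ propositional theories is encoded by some vector. Actual sources are more limited: they report facts, incompatibilities or short rules. There are only polynomially many such statements, so polynomially many coordinates suffice to *store* them. It is much less clear how many are needed for a simple scoring function to *read off their consequences*. One might expect the answer to be polynomial whenever reasoning in the language is easy.

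We determine the answer for all finite constraint languages, and this expectation turns out to be wrong. Our findings are as follows.

- Each language has a parameter $\kappa\in\mathbb N\cup\{\infty\}$, the largest number of variables that have to be matched to recognise one of its contradictions. If $\kappa$ is finite, the dimension grows as $m^\kappa$. Otherwise it is at least exponential.
- For Horn rules with bodies of length at most $k$, all four operators need $2^{(1-O(\log k/k))m}$ dimensions, although $O(m^{k+1})$ suffice for storage.
- Averaging supports exact reasoning with a single ReLU layer, without the margin assumed in [1, Section 5.3]. However, it can need far more dimensions than there are possible worlds.

The lower bounds are unconditional, and they allow arbitrary real embeddings and weights.

Section 2 contrasts two small languages, and Section 3 formalises the problem. Section 4 gives the constructions. Section 5 develops a lower bound for each operator, which Section 6 uses to classify the languages. Section 7 discusses related work.

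## 2. Illustrative examples

### 2.1 Incompatible topics

Suppose several sources describe an article in terms of $m$ topics. A source may assert a topic ($x$), deny one ($\neg x$), or declare two topics incompatible ($\neg x\vee\neg y$).

Let $[c]$ be 1 if the statement $c$ has been reported, and 0 otherwise. The evidence is inconsistent exactly when
$$\sum_x [x][\neg x]+\sum_{x,y}[x][y][\neg x\vee\neg y]>0.$$
By inclusion–exclusion, each product is a linear combination of maxima of its factors. Each such maximum can be one coordinate of a max-pooled embedding. Hence $O(m^2)$ dimensions suffice for a linear scoring function.

### 2.2 Topic hierarchies

Now replace the incompatibilities by implications $x\to y$. There are still $O(m^2)$ statements, and consistency can still be decided in linear time. However, a contradiction may now be a long chain
$$x_0,\quad x_0\to x_1,\quad\dots,\quad x_{\ell-1}\to x_\ell,\quad\neg x_\ell,$$
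and the previous construction becomes exponentially large. We will see that every construction does.

## 3. Problem setting

**Languages.** A *language* $\mathcal L$ is a finite set of non-empty relations of positive arity over a finite domain $D$. It is *propositional* if $D=\{0,1\}$. A *formula* has the form $R(v_1,\dots,v_r)$, where $R\in\mathcal L$ and the $v_i$ are variables, not necessarily distinct. A *world* assigns values from $D$ to the variables. A finite set of formulas is *consistent* if some world satisfies all of them. We assume that some set is inconsistent, and we write $\mathcal L_m$ for the set of all formulas over $m$ given variables. Asymptotic notation refers to $m\to\infty$ with $\mathcal L$ fixed.

**Pooling and scoring.** Let $C$ be a finite set of formulas, and let each $c\in C$ have an embedding $\mathbf e_c\in\mathbb R^n$. Different sources may report the same formula, so the evidence is a non-empty finite multiset $M$ over $C$. We write $\mathbf e(M)$ for the average, sum, component-wise maximum or Hadamard (component-wise) product of the corresponding embeddings. The scoring function is
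$$\psi(\mathbf x)=w_0+\sum_{j=1}^n w_jx_j$$
for max-pooling and the Hadamard product, and
$$\psi(\mathbf x)=w_0+\sum_{j=1}^n w_j\operatorname{ReLU}(x_j-\theta_j)$$
for averaging and summation. This follows [1], where linear scoring is found to be possible only for the former two operators. Since linear maps commute with sums and averages, the second form covers every network with one hidden layer of $n$ ReLU units.

We say that $\psi$ *detects inconsistency* under the strict semantics if, for every $M$,
$$\psi(\mathbf e(M))>0\iff M\text{ is inconsistent}.$$
The weak semantics uses $\geq$ instead. Let $\dim_\diamond(C)$ be the least $n$ for which detection is possible under at least one of the two semantics, where $\diamond\in\{\mathsf{avg},\mathsf{sum},\mathsf{max},\mathsf{had}\}$.

**Link with the epistemic pooling principle.** Suppose the principle holds, for any number of arguments, and each $\mathbf e_c$ encodes $c$. Then $\mathbf e(M)$ encodes the conjunction of $M$, so a scoring function for the formula $\bot$ detects inconsistency. Our lower bounds therefore hold for every choice of the set of admissible embeddings.

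Conversely, suppose a propositional $C$ contains all literals and inconsistency is detected. If $\mathbf e(M)=\mathbf e(M')$, then adding the literals of any world shows that $M$ and $M'$ have the same models. (For averaging, first replicate $M$ and $M'$ so that they have equal size.) Each pooled vector thus encodes a well-defined theory, and the principle holds on the set of pooled vectors.

**Critical contradictions.** A variable is *shared* in a set of formulas if it has at least two occurrences, counting argument positions. *Splitting* it means replacing its occurrences by distinct fresh variables. An inconsistent set is *minimal* if deleting any formula makes it consistent. It is *critical* if, in addition, splitting any shared variable makes it consistent. We define
$$\kappa(\mathcal L)=\sup\{\text{number of shared variables of }T : T\text{ is critical}\}.$$
Since relations are non-empty, $\kappa\geq1$. Table 1 summarises our results.

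| Operator | $\kappa<\infty$ | $\kappa=\infty$ | Clauses of length $\le k$, for $k\geq3$ |
|---|---|---|---|
| Average | $\Theta(m^\kappa)$ | $2^{\Omega(m)}$ | $2^{\Theta(m^k)}$ |
| Summation | $\Theta(m^\kappa)$ | $2^{\Theta(m)}$ | $2^{\Theta(m)}$ |
| Max-pooling | $\Theta(m^\kappa)$ | $2^{\Theta(m)}$ | $2^{\Theta(m)}$ |
| Hadamard | $O(m^\kappa)$ and $\Omega((m/\log m)^\kappa)$ | $2^{\Theta(m)}$ | $2^{\Theta(m)}$ |

*Table 1: The number of dimensions needed for detecting inconsistency.*

**Homomorphisms.** We write $K\to K'$ if some map $h$ from variables to variables satisfies $h(K)\subseteq K'$. Such a map is a *homomorphism*. If $K\to K'$ and $K$ is inconsistent, then so is $K'$. A language has *finite duality* if there are finitely many inconsistent sets such that every inconsistent set receives a homomorphism from one of them.

The *incidence multigraph* of $K$ joins variables to formulas, with one edge per occurrence. We call $K$ a *tree* if this multigraph is a tree. We use the following result of Larose, Loten and Tardif [3, Theorem 2.5], whose first part is due to Nešetřil and Tardif [4].

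> **(D1)** If $\mathcal L$ has finite duality, every inconsistent set receives a homomorphism from an inconsistent tree.
>
> **(D2)** Otherwise, the incidence multigraphs of the minimal inconsistent sets have unbounded diameter.

**Lemma 1.** *Every inconsistent set receives a homomorphism from a critical set. If $\kappa<\infty$, there are finitely many critical sets up to renaming. Moreover, $\kappa<\infty$ iff $\mathcal L$ has finite duality, in which case the minimal inconsistent sets have bounded size.*

*Proof.* Delete formulas and split shared variables for as long as inconsistency is preserved. Each step lowers the total number of formulas and shared variables, and the new set maps homomorphically to the old one. This proves the first claim.

A critical set cannot contain two formulas with the same relation and the same shared variables in the same positions. Indeed, after deleting one of them, any model could be extended to it by copying the values of the unshared variables of the other. Hence a critical set has at most $\sum_{R\in\mathcal L}(\kappa+1)^{\operatorname{arity}(R)}$ formulas. So $\kappa<\infty$ gives finitely many critical sets, and thus finite duality.

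Conversely, under finite duality every minimal inconsistent set is the image of one of finitely many sets. Its size is then bounded, and so is $\kappa$. ∎

## 4. Realizability

There are two natural ways to detect inconsistency: enumerate the contradictions, or enumerate the worlds.

**Proposition 1.** *For $\diamond\in\{\mathsf{sum},\mathsf{max},\mathsf{had}\}$ we have $\dim_\diamond(\mathcal L_m)\leq|D|^m$. If $\kappa<\infty$, we also have $\dim_\diamond(\mathcal L_m)=O(m^\kappa)$.*

*Proof.* For $Y\subseteq\mathcal L_m$, let $\chi_Y(M)$ be 1 if $M$ contains no formula from $Y$, and 0 otherwise. A single coordinate, with pooled value $x$, provides $\chi_Y$:

- For summation, use $-1$ on $Y$ and 0 elsewhere. Then $\chi_Y=\operatorname{ReLU}(x+1)$.
- For max-pooling, use 1 on $Y$ and 0 elsewhere. Then $\chi_Y=1-x$.
- For the Hadamard product, use 0 on $Y$ and 1 elsewhere. Then $\chi_Y=x$.

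If $Y_\omega$ is the set of formulas violated by the world $\omega$, then $\frac12-\sum_\omega\chi_{Y_\omega}$ detects inconsistency. This is essentially the construction of [1, 2].

Now let $\kappa<\infty$. Take a critical set $T=\{c_1,\dots,c_t\}$ and a map $h$ from its shared variables to the $m$ variables. Let $Y_i$ consist of the formulas obtained from $c_i$ by applying $h$ and substituting arbitrary variables for the unshared ones. By Lemma 1, $M$ is inconsistent iff, for some pair $(T,h)$, it meets each of $Y_1,\dots,Y_t$. There are $O(m^\kappa)$ pairs, and $t$ is bounded. Since $\chi_Y\chi_{Y'}=\chi_{Y\cup Y'}$, the score
$$\sum_{(T,h)}\prod_{i=1}^t(1-\chi_{Y_i})$$
expands into $O(m^\kappa)$ terms of the form $\pm\chi_Y$. ∎

Averaging is harder, because a formula may make up an arbitrarily small fraction of the evidence. We need one ReLU layer to test whether several numbers are all positive, without a margin.

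**Lemma 2.** *For $\mathbf x\in[0,\infty)^t$, let*
$$\Phi(\mathbf x)=-2\sum_{\mathbf s\in\{-1,0,1\}^t}\left(-\tfrac12\right)^{\|\mathbf s\|_1}\operatorname{ReLU}(\mathbf s\cdot\mathbf x).$$
*Then $\Phi(\mathbf x)>0$ if all $x_i$ are positive, and $\Phi(\mathbf x)=0$ otherwise.*

*Proof.* Expanding the cosines into exponentials gives
$$\prod_{i=1}^t(1-\cos ux_i)=\sum_{\mathbf s}\left(-\tfrac12\right)^{\|\mathbf s\|_1}\cos(u\,\mathbf s\cdot\mathbf x).$$
The coefficients sum to zero, so each cosine on the right can be replaced by the cosine minus 1. Divide by $u^2$ and integrate, using the classical identity $\int_0^\infty(1-\cos uy)u^{-2}\,du=\frac\pi2|y|$. After pairing $\mathbf s$ with $-\mathbf s$, we obtain
$$\Phi(\mathbf x)=\frac2\pi\int_0^\infty\prod_{i=1}^t(1-\cos ux_i)\,\frac{du}{u^2}.$$
The integrand is non-negative, and it vanishes identically iff some $x_i=0$. ∎

**Proposition 2.** *If $\kappa<\infty$, then $\dim_{\mathsf{avg}}(\mathcal L_m)=O(m^\kappa)$.*

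*Proof.* For each pair $(T,h)$ above, let $x_i$ be the fraction of $M$ that lies in $Y_i$. Each $\mathbf s\cdot\mathbf x$ is the average of a suitable coordinate. Summing $\Phi(\mathbf x)$ over all pairs gives the required score. ∎

In a propositional language containing the literals, these embeddings also provide a scoring function for the entailment of each clause. Adding the negation of a fixed clause to $M$ only means that certain sets $Y$ are met in advance, so only the weights change.

## 5. Limitations of the pooling operators

All our lower bounds in this section come from one configuration. It is a sequence of stages that computes a parity. At each stage one switch is selected, while the formulas of all other switches are present but logically irrelevant.

Formally, a *switchboard* in $C$ has $d\geq1$ stages, where stage $i$ has $g_i$ options. A *selection* $\lambda=(\lambda_1,\dots,\lambda_d)$ picks one option per stage. The switchboard consists of non-empty sets $A^0_{i,l},A^1_{i,l}\subseteq C$ for each stage $i$ and option $l$, and non-empty sets $E^0_\lambda,E^1_\lambda\subseteq C$ for each selection. Put
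$$A_{i,l}=A^0_{i,l}\cup A^1_{i,l},\qquad Z_\lambda=\bigcup_{i}\ \bigcup_{l\neq\lambda_i}A_{i,l}.$$
For every $\lambda$ and every $\mathbf b=(b_0,\dots,b_d)\in\{0,1\}^{d+1}$, we require that
$$K(\lambda,\mathbf b)=Z_\lambda\cup E^{b_0}_\lambda\cup\bigcup_{i=1}^dA^{b_i}_{i,\lambda_i}$$
is inconsistent iff $|\mathbf b|=b_0+\dots+b_d$ is odd. The *size* of the switchboard is the number of selections, $G=g_1\cdots g_d$.

Fix $\lambda$, and let $M_{\mathbf b}$ be any multiset with support $K(\lambda,\mathbf b)$. If $\psi$ detects inconsistency, then under either semantics
$$\sum_{\mathbf b}(-1)^{|\mathbf b|}\psi(\mathbf e(M_{\mathbf b}))<0.\tag{1}$$
Any term of the score that is independent of one of the bits contributes zero to this sum.

### 5.1 Average and summation

**Proposition 3.** *If $C$ contains a switchboard of size $G$, then $\dim_{\mathsf{avg}}(C)\geq G$ and $\dim_{\mathsf{sum}}(C)\geq G$.*

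*Proof.* Identify multisets with their vectors of multiplicities. For summation, the score has the form
$$F(M)=L(M)+\sum_{j=1}^nw_j\operatorname{ReLU}(\mathbf a_j\cdot M-\eta_j),\tag{2}$$
where $L$ is affine and $\mathbf a_j\in\mathbb R^C$. For averaging, the score multiplied by $|M|$ has this form, with $L(M)=w_0|M|$, $\eta_j=0$ and $\mathbf a_j(c)=(\mathbf e_c)_j-\theta_j$. In both cases $F$ has the same sign as the score, so (1) holds for $F$.

Fix $\lambda$. Call unit $j$ *flooded* if $\mathbf a_j$ is non-zero somewhere on $Z_\lambda$. By avoiding finitely many hyperplanes, choose a multiset $N$ with support $Z_\lambda$ such that $\mathbf a_j\cdot N\neq0$ for all flooded units. Put
$$M_{\mathbf b}=qN+E^{b_0}_\lambda+\sum_iA^{b_i}_{i,\lambda_i}.$$
For a sufficiently large integer $q$, the input of each flooded unit has the same sign for all $\mathbf b$. On these multisets, $L$ and the flooded units are therefore sums of functions of a single bit. There are at least two bits, so they contribute zero to (1).

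Some unit $j$ that is not flooded must thus depend on all of $b_1,\dots,b_d$. For each $i$, the vector $\mathbf a_j$ is then non-zero somewhere on $A_{i,\lambda_i}$, and it vanishes on $A_{i,l}$ for all $l\neq\lambda_i$. Hence $j$ determines $\lambda$, and $n\geq G$. ∎

### 5.2 Max-pooling

**Proposition 4.** *If $C$ contains a switchboard of size $G$, then $\dim_{\mathsf{max}}(C)\geq G$.*

*Proof.* Fix $\lambda$. By (1), some pooled coordinate $j$ depends on all of $b_1,\dots,b_d$. The formulas of $Z_\lambda$ are always present. The maximum of coordinate $j$ over $A_{i,\lambda_i}$ must therefore strictly exceed its maximum over every other $A_{i,l}$. Again $j$ determines $\lambda$. ∎

The proof is unchanged if an arbitrary activation function is applied to each pooled coordinate.

### 5.3 Hadamard product

For the Hadamard product, the relevant information may lie in ratios between coordinates, so we cannot simply assign one coordinate to each selection. We count the selections by induction instead.

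Let $J$ be finite and $\mathbf u_1,\mathbf v_1,\dots,\mathbf u_S,\mathbf v_S\in[0,\infty)^J$. Products and powers of vectors are taken component-wise. For $I\subseteq\{1,\dots,S\}$, an *$I$-pattern* chooses

- for each $s\notin I$, an expression $\mathbf x_s=\mathbf u_s^a\mathbf v_s^{a'}$;
- for each $s\in I$, either $\mathbf x_s=\mathbf u_s^a$ or $\mathbf x_s=\mathbf v_s^a$.

The exponents are positive integers that may depend on $s$. The *sign* of the pattern is $-1$ if the second alternative is chosen an odd number of times, and $+1$ otherwise. We call $I$ *visible* if there is a $\mathbf w\in\mathbb R^J$ for which
$$\text{sign}\cdot\langle\mathbf w,\mathbf x_1\cdots\mathbf x_S\rangle$$
is non-negative for all $I$-patterns and positive for at least one.

**Lemma 3.** *For $0<\varepsilon\leq1$, at most $\varepsilon^{-r}|J|^{1+\varepsilon}$ sets of size $r$ are visible.*

*Proof.* We use induction on $S$. Nothing is visible if $J=\emptyset$, and the case $S=0$ is immediate. Otherwise, let
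$$U_\alpha=\{j:(\mathbf u_1)_j=\alpha\},\qquad V_\beta=\{j:(\mathbf v_1)_j=\beta\}.$$
A *cell* is a non-empty set $U_\alpha\cap V_\beta$ with $\alpha,\beta>0$. Let $B_0$ be a largest cell, or $\emptyset$ if there is none. By "visible on $B$" we mean visible after removing $\mathbf u_1,\mathbf v_1$ and restricting the other vectors to $B\subseteq J$.

Let $I$ be visible with witness $\mathbf w$, and put $I'=I\setminus\{1\}$. We claim that:

1. if $1\notin I$, then $I'$ is visible on some cell;
2. if $1\in I$, then $I'$ is visible on $J\setminus B_0$.

For $B\subseteq J$, define a function on the $I'$-patterns for the indices $2,\dots,S$ by
$$f_B=\text{sign}\cdot\sum_{j\in B}w_j(\mathbf x_2\cdots\mathbf x_S)_j.$$
Write $f\succ0$ if $f$ is non-negative and not identically zero. We use the following observation.

> $(*)$ Suppose $\sum_\gamma\gamma^af_\gamma\geq0$ for all positive integers $a$, where $\gamma$ ranges over finitely many distinct positive numbers and not all $f_\gamma$ vanish identically. Then $f_\gamma\succ0$ for the largest $\gamma$ with $f_\gamma\not\equiv0$.

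To see this, divide by the $a$-th power of that $\gamma$ and let $a\to\infty$.

*Claim 1.* The sum $\sum\alpha^a\beta^{a'}f_{U_\alpha\cap V_\beta}$ over the cells is non-negative for all $a,a'\geq1$, and it is not always zero. Choose positive integers $p,q$ such that the numbers $\alpha^p\beta^q$ differ between cells. Taking the exponents $(pa,qa)$ and applying $(*)$ gives a cell $B$ with $f_B\succ0$.

*Claim 2.* For all $a\geq1$ we have
$$\sum_{\alpha>0}\alpha^af_{U_\alpha}\geq0,\qquad\sum_{\beta>0}\beta^a(-f_{V_\beta})\geq0,$$
and one of these sums is not always zero. By exchanging $\mathbf u_1$ with $\mathbf v_1$ and negating $\mathbf w$ if necessary, we may assume it is the first. By $(*)$, we have $f_{U_\alpha}\succ0$ for some $\alpha>0$. If $U_\alpha$ is disjoint from $B_0$, we are done. Otherwise $B_0=U_\alpha\cap V_\beta$ for some $\beta>0$, and there are two cases.

- If $f_{V_\beta}\leq0$, then $f_{U_\alpha}-f_{V_\beta}\succ0$. The coordinates in $B_0$ cancel in this difference.
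- If not, then $(*)$ applies to the second sum and gives $-f_{V_{\beta'}}\succ0$ for some $\beta'$. Necessarily $\beta'\neq\beta$, so $V_{\beta'}$ is disjoint from $B_0$.

This proves the claims. Now put $\xi=|B_0|/|J|$. By induction, the number of visible sets of size $r$ is at most
$$\varepsilon^{-r}\sum_{\text{cells }B}|B|^{1+\varepsilon}+\varepsilon^{1-r}|J\setminus B_0|^{1+\varepsilon}\ \leq\ \varepsilon^{-r}|J|^{1+\varepsilon}\big(\xi^\varepsilon+\varepsilon(1-\xi)\big).$$
The last factor is at most 1, by concavity of $\xi\mapsto\xi^\varepsilon$. ∎

**Proposition 5.** *Suppose $C$ contains a switchboard with $d$ stages and size $G$. For $0<\varepsilon\leq1$,*
$$(\dim_{\mathsf{had}}(C)+1)^{1+\varepsilon}\geq\varepsilon^dG.$$

*Proof.* Append a coordinate equal to 1 to every embedding, so that $\psi(\mathbf x)=\langle\mathbf w',\mathbf x\rangle$ for some $\mathbf w'$. Enumerate the pairs $(i,l)$ as $s=1,\dots,S$, and put
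$$\mathbf u_s=\mathbf e(A^0_{i,l})^2,\qquad\mathbf v_s=\mathbf e(A^1_{i,l})^2.$$
These vectors are non-negative.

Given $\lambda$, let $I$ consist of the pairs $(i,\lambda_i)$, and let $\mathbf w$ be the component-wise product of $-\mathbf w'$ and $\mathbf e(E^0_\lambda)$. For an $I$-pattern with alternatives $b_1,\dots,b_d$, we have $\langle\mathbf w,\mathbf x_1\cdots\mathbf x_S\rangle=-\psi(\mathbf e(M))$ for a multiset $M$ with support $K(\lambda,(0,b_1,\dots,b_d))$. Hence $I$ is visible, under either semantics. We obtain $G$ distinct visible sets of size $d$, and Lemma 3 applies. ∎

## 6. Classification of languages

It remains to find large switchboards.

### 6.1 Languages with bounded contradictions

**Lemma 4.** *If $\kappa<\infty$, there is a critical tree $T$ with $\kappa$ shared variables and the following property. For every homomorphism $\pi$ from an inconsistent set $K$ to $T$, there is a homomorphism $s$ from $T$ to $K$ with $\pi\circ s=\mathrm{id}$.*

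*Proof.* First consider any homomorphism $h$ from an inconsistent set $K$ to a critical set $T$. By minimality, $h(K)=T$. Moreover, each shared variable $v$ of $T$ is the image of a shared variable of $K$. Otherwise, each preimage of $v$ would occur just once, and could be sent to the fresh variable that replaces the corresponding occurrence when $v$ is split. This would map $K$ into a consistent set.

Take a critical $T_0$ with $\kappa$ shared variables. Among the finitely many critical sets that map to $T_0$, choose $T$ minimal for the preorder $\to$. By the previous paragraph, $T$ has $\kappa$ shared variables. Also, every homomorphism from $T$ to itself is surjective, and hence an automorphism.

Let $\pi$ and $K$ be as in the statement. By Lemma 1, some critical $T'$ maps to $K$. Then $T'\to T$, so $T\to T'$ by the choice of $T$. This gives a homomorphism $s'$ from $T$ to $K$, and we take $s=s'\circ(\pi\circ s')^{-1}$.

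Finally, apply this property to a tree $K$ provided by (D1). Since $s$ is injective, $T$ is acyclic. It is connected because it is minimal inconsistent. ∎

**Proposition 6.** *Let $\kappa<\infty$. Then $\dim_\diamond(\mathcal L_m)=\Theta(m^\kappa)$ for $\diamond\in\{\mathsf{avg},\mathsf{sum},\mathsf{max}\}$, while $\dim_{\mathsf{had}}(\mathcal L_m)$ is $O(m^\kappa)$ and $\Omega((m/\log m)^\kappa)$.*

*Proof.* The upper bounds were shown in Section 4. Take $T$ from Lemma 4 and root it at a shared variable. Visit the shared variables in order of increasing depth. Whenever one does not occur in a formula chosen so far, choose one of its child formulas. This produces formulas $c_1,\dots,c_d$, with $1\leq d\leq\kappa$, which have no variables in common and cover all shared variables. Each shared variable also occurs in a formula that was not chosen.

Use variables $(v,\sigma,a)$, where $v$ is a variable of $T$, $\sigma\in\{0,1\}^d$ and $a\in\{1,\dots,q\}$. We can take $q=\Omega(m)$. Suppose $c\in T$, and $l$ assigns values in $\{1,\dots,q\}$ to the shared variables that occur in $c$. Let $c[\sigma,l]$ result from replacing each shared $v$ by $(v,\sigma,l(v))$ and each unshared $v$ by $(v,\sigma,1)$.

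The options at stage $i$ are the assignments $l$ to the shared variables in $c_i$. A selection $\lambda$ is thus an assignment to all shared variables, and $G=q^\kappa$. Define
$$A^b_{i,l}=\{c_i[\sigma,l]:\sigma_i=b\},$$
$$E^b_\lambda=\{c[\sigma,\lambda]:c\in T\setminus\{c_1,\dots,c_d\},\ b+|\sigma|\text{ odd}\}.$$
If $|\mathbf b|$ is odd, then $K(\lambda,\mathbf b)$ contains the copy of $T$ given by $\lambda$ and $\sigma=(b_1,\dots,b_d)$, so it is inconsistent.

Conversely, suppose $K(\lambda,\mathbf b)$ is inconsistent. Apply Lemma 4 to the projection $(v,\sigma,a)\mapsto v$. As $T$ is connected, the resulting map $s$ uses a single $\sigma$. The formulas that were not chosen must be mapped into $E^{b_0}_\lambda$. Hence $b_0+|\sigma|$ is odd, and $s(v)=(v,\sigma,\lambda(v))$ for every shared $v$. It follows that $s(c_i)=c_i[\sigma,\lambda_i]$, which is present only if $\sigma_i=b_i$. So $|\mathbf b|$ is odd.

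We thus have a switchboard of size $\Theta(m^\kappa)$, and Propositions 3 and 4 apply. For $n=\dim_{\mathsf{had}}(\mathcal L_m)$, use Proposition 5 with $\varepsilon=1/\log_2G$. Either $n+1>G$, or $(n+1)^\varepsilon\leq2$ and therefore $n+1\geq G/(2(\log_2G)^d)$. ∎

### 6.2 Languages with unbounded contradictions

These languages can express graph connectivity. The construction is that of [3, 5], and we include its short proof.

Consider an undirected graph $H$ with distinct vertices $s$ and $t$. Use variables $(u,a,a')$, for vertices $u$ and $a,a'\in D$. At $s$, identify the variables that have the same $a$. At $t$, identify those that have the same $a'$. For an edge $uv$, let $W(uv)$ consist of all formulas
$$R\big((u_1,a_1,a'_1),\dots,(u_r,a_r,a'_r)\big)$$
where $R\in\mathcal L$, every $u_j\in\{u,v\}$, and both $(a_1,\dots,a_r)$ and $(a'_1,\dots,a'_r)$ belong to $R$. Let $W(H)$ be the union of these sets over all edges.

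**Lemma 5.** *If $\kappa=\infty$, then $W(H)$ is inconsistent iff $s$ and $t$ are connected in $H$.*

*Proof.* If they are not connected, give $(u,a,a')$ the value $a$ on the component of $s$, and the value $a'$ elsewhere. This satisfies $W(H)$.

Now let $s=u_0,\dots,u_\ell=t$ be a path. Measure the distance between variables as half their distance in the incidence multigraph. By Lemma 1 and (D2), some minimal inconsistent set $O$ contains formulas $c,c'$ whose sets of variables are at distance at least $\ell$. Take models $\omega$ of $O\setminus\{c'\}$ and $\omega'$ of $O\setminus\{c\}$. Let $\rho(v)$ be the distance from $v$ to the variables of $c$, truncated at $\ell$, and consider the map
$$v\mapsto(u_{\rho(v)},\omega(v),\omega'(v)).$$
Every formula other than $c,c'$ is satisfied by both worlds and has its variables within two consecutive levels of $\rho$. Its image therefore lies in $W(H)$. The variables of $c$ are sent to $s$, where only $\omega$ matters, and $\omega$ satisfies $c$. The same argument applies to $c'$ at $t$. Hence $O\to W(H)$. ∎

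**Proposition 7.** *Let $\kappa=\infty$. Then $\dim_\diamond(\mathcal L_m)=2^{\Theta(m)}$ for $\diamond\in\{\mathsf{sum},\mathsf{max},\mathsf{had}\}$, and $\dim_{\mathsf{avg}}(\mathcal L_m)\geq2^{\Omega(m)}$.*

*Proof.* Take vertices $s,t$, vertices $z_{i,\tau}$ for $0\leq i\leq d$, and vertices $x_{i,l,\tau},y_{i,l,\tau}$ for $1\leq i\leq d$. Here $l\in\{1,2\}$ and $\tau\in\{0,1\}$. We describe sets of formulas by listing edges, each edge $uv$ standing for $W(uv)$.

- $A^b_{i,l}$ joins $x_{i,l,\tau}$ to $y_{i,l,\tau\oplus b}$, for both values of $\tau$.
- $E^b_\lambda$ joins $s$ to $z_{0,b}$ and $z_{d,1}$ to $t$. For all $i$ and $\tau$, it also joins $z_{i-1,\tau}$ to $x_{i,\lambda_i,\tau}$, and $y_{i,\lambda_i,\tau}$ to $z_{i,\tau}$.

In $K(\lambda,\mathbf b)$, the unselected switches are disconnected from the rest. The remaining edges form two disjoint paths, and the one starting at $s$ passes through $z_{d,b_0\oplus\dots\oplus b_d}$. By Lemma 5, this is a switchboard of size $2^d$. It uses at most $(10d+4)|D|^2$ variables, so we can take $d=\Omega(m)$. Propositions 3–5, with $\varepsilon=1$, give the lower bounds. Proposition 1 gives the upper bounds. ∎

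### 6.3 Propositional languages

In the propositional case, $\kappa$ can be read off from the prime implicates of the relations, that is, the minimal clauses they entail.

**Proposition 8.** *Let $\mathcal L$ be propositional and contain the literals $x$ and $\neg x$. If its prime implicates of length at least two are all purely negative, or all purely positive, then $\kappa$ is the maximal length $k$ of a prime implicate. Otherwise $\kappa=\infty$.*

*Proof.* Suppose they are all negative; the positive case is symmetric. A set is then inconsistent iff it contains a formula with a negative implicate whose variables are all asserted by positive unit implicates. This witness involves at most $k$ variables and survives the splitting of any other variable. So $\kappa\leq k$. Conversely, take a formula with distinct variables and a prime implicate of length $k$. Together with the $k$ literals that falsify this implicate, it forms a critical set with $k$ shared variables.

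For the remaining case, take a prime implicate and two of its literals. Let a *link* consist of the corresponding formula, together with literals that falsify the rest of the implicate. By primality, a link entails the disjunction of the two literals and allows each of them to be the only true one.

Either some prime implicate has both signs, which gives a link for $\neg x\vee y$, or there are links for $\neg x\vee\neg z$ and $z\vee y$. In both cases we obtain a set $L(x,y)$ that entails $x\to y$ and has models with $x=y=0$ and with $x=y=1$. Using fresh auxiliary variables in each copy, the set
$$\{x_0,\neg x_\ell\}\cup L(x_0,x_1)\cup\dots\cup L(x_{\ell-1},x_\ell)$$
is inconsistent, but it becomes consistent when any copy is dropped. Minimal inconsistent sets thus have unbounded size, and $\kappa=\infty$ by Lemma 1. ∎

With max-pooling, the two languages of Section 2 therefore need $\Theta(m^2)$ and $2^{\Theta(m)}$ dimensions, respectively.

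### 6.4 Horn rules

For Horn rules, the exponent approaches that of the possible-worlds construction. Let $\mathcal H^k$ consist of the literals and the rules $x_1\wedge\dots\wedge x_r\to y$ with $r\leq k$.

**Proposition 9.** *For $k\geq2$ and each of the four operators,*
$$\liminf_{m\to\infty}\frac{\log_2\dim_\diamond(\mathcal H^k_m)}{m}\ \geq\ 1-\frac{10+3\log_2k}{4k}.$$

*Proof.* Let $d=\lfloor(m-2)/(2k)\rfloor$. Use atoms $z_{i,0},z_{i,1}$ for $0\leq i\leq d$, and disjoint sets $P_1,\dots,P_d$ of $2k-2$ further atoms each. The options at stage $i$ are the subsets $l\subseteq P_i$ of size $k-1$. Their number is $g=\binom{2k-2}{k-1}\geq2^{2k-3}/\sqrt k$. Define
$$A^b_{i,l}=\Big\{z_{i-1,\tau}\wedge\bigwedge l\to z_{i,\tau\oplus b}:\tau\in\{0,1\}\Big\},$$
$$E^b_\lambda=\{z_{0,b},\neg z_{d,1}\}\cup\lambda_1\cup\dots\cup\lambda_d.$$
In $K(\lambda,\mathbf b)$, the rules of an option $l\neq\lambda_i$ never fire, since $l\not\subseteq\lambda_i$. Among the $z$-atoms, forward chaining derives exactly the atoms $z_{i,b_0\oplus\dots\oplus b_i}$. So this is a switchboard of size $g^d$.

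Propositions 3–5, with $\varepsilon=1/k$, show that the dimension $n$ satisfies, for each operator,
$$\log_2(n+1)\ \geq\ \frac{dk}{k+1}\left(2k-3-\tfrac32\log_2k\right)\ \geq\ d\left(2k-5-\tfrac32\log_2k\right).$$
Dividing by $m$ gives the result. ∎

### 6.5 The cost of averaging

We did not give a $2^{O(m)}$ upper bound for averaging, because none holds in general. Its dimension is governed by the size of the largest contradiction.

**Proposition 10.** *Suppose the largest minimal inconsistent subset of $C$ has $t\geq2$ formulas. Then*
$$2^{t-2}\ \leq\ \dim_{\mathsf{avg}}(C)\ \leq\ \min\big(3^{|C|},(2|C|+1)^t\big).$$

*Proof.* For the upper bound, apply $\Phi$ to the relative frequencies of the formulas of each minimal inconsistent subset, and add the results. This needs at most one unit for each vector in $\{-1,0,1\}^C$ with at most $t$ non-zero entries.

For the lower bound, restrict (2) to multisets over a minimal inconsistent set of size $t$. We obtain a continuous, positively homogeneous function $F$ on $[0,\infty)^t$. It is non-negative at rational interior points and non-positive at rational boundary points, so it vanishes on the boundary. The semantics must therefore be strict, and $F$ is positive at rational interior points. In particular, $F$ is not linear on the orthant.

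Write $F$ as a linear function plus a sum of at most $n$ terms $\gamma_{\mathbf a}|\mathbf a\cdot\mathbf x|$, with non-zero coefficients and distinct hyperplanes $\mathbf a\cdot\mathbf x=0$. Since $F$ is not linear, some normal has $a_p>0>a_q$ for some $p,q$. Rescale all normals with $a_p\neq0$ so that $a_p=1$. Let $\mathcal A$ be the non-empty set of normals with $a_p=1$ and $a_q<0$.

Take $\mathbf a\in\mathcal A$ and $i\notin\{p,q\}$. The hyperplane of $\mathbf a$ meets the relative interior of the facet $x_i=0$, where $F$ vanishes. Another hyperplane must have the same intersection with $x_i=0$. Otherwise, the restriction of $F$ to this facet would be non-differentiable at a generic point of the intersection. Hence some other member of $\mathcal A$ differs from $\mathbf a$ in coordinate $i$ only.

A non-empty set in which every vector has such a neighbour in each of $r$ given coordinates has at least $2^r$ members. Indeed, partitioning it by the value of one of these coordinates gives at least two parts, each with the same property for $r-1$ coordinates. Thus $n\geq|\mathcal A|\geq2^{t-2}$. ∎

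Lee [6] proved that, for each $k\geq3$, there are minimal unsatisfiable $k$-CNF formulas with $\Omega(m^k)$ clauses over $m$ variables. There are $O(m^k)$ clauses of length at most $k$ in total, so we obtain the following.

**Corollary 1.** *For clauses of length at most $k$, where $k\geq3$, averaging needs $2^{\Theta(m^k)}$ dimensions, whereas summation needs at most $2^m$.*

## 7. Discussion and related work

### 7.1 Embeddings as epistemic states

The closest works are [1] and its predecessor [2]. The lower bounds of [1] allow arbitrary scoring functions but require all epistemic states to be representable. Ours restrict the scoring function but require only conjunctions of short formulas and the single query $\bot$. Our constructions need the pooling principle only on pooled vectors, rather than on a whole orthant, so they do not conflict with [1].

The constructions of [2] use essentially one coordinate per model, and the dimension is deliberately left unrestricted. One of them combines averaging with a ReLU layer. It avoids the cost in Corollary 1 because it pools sets without repetitions.

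Lower bounds on the latent dimension of Deep Sets [7] concern continuous inputs and arbitrary continuous decoders. They do not capture the effect studied here, since with an unrestricted decoder one coordinate per formula is enough.

### 7.2 Threshold functions and constraint satisfaction

Parity and connectivity are the classical obstacles for perceptrons [8]. Hiding the relevant inputs behind selectors, so that a bound on degree becomes a bound on size, goes back to Krause and Pudlák [9] and also underlies Sherstov's pattern matrices [10]. Switchboards adapt this idea. Sparse sign representations of parity over larger input sets were studied in [11].

Real-valued product features are usually handled with Forster's sign-rank bound [12]. For a sign matrix with $G$ orthogonal rows it gives $\sqrt G$, and a loss of that kind would halve the exponents in Propositions 6 and 9. We avoid it by using a feature of epistemic states: repeating a piece of evidence changes nothing. The same feature lets us handle ReLU units with unbounded weights. Arguments about the non-differentiability of a ReLU layer, as in Proposition 10, appear for instance in [13].

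Finite duality is known to separate first-order definable constraint satisfaction problems from those that are hard for logarithmic space [3, 5]. The boundary in Proposition 8 is the propositional instance of this known division. What we add is that it also governs embedding dimension, with exact exponent $\kappa$ on one side and exponential growth on the other.

### 7.3 Scope

Our results concern exact reasoning. Except for max-pooling, the lower bounds use evidence with unboundedly many repetitions. They do not cover deeper scoring networks or several rounds of message passing. We also leave open the polylogarithmic factor for the Hadamard product in Proposition 6, and the exact exponential rate for individual languages such as $\mathcal H^k$.

## 8. Conclusions

We have determined which finite constraint languages allow inconsistency to be read off from a pooled embedding of polynomial dimension. For all four standard operators, they are exactly the languages whose minimal contradictions have bounded size. For those languages, enumerating the contradictions is essentially optimal. For all others, no operator improves more than polynomially on enumerating the possible worlds, and for long enough Horn rules even that improvement almost disappears. The exponential dimension found in [1] thus persists when the knowledge is compact and reasoning is tractable. To chain rules in few dimensions, a model needs more than one pooling step followed by a shallow classifier.
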